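# Spline Regression with a Categorical Predictor in the Absence of Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Racine & Yang (2012) fit tensor-product splines within a category while giving the other categories a small weight $\lambda$. Their theory requires every category to occur at every value of the continuous predictors, and it shows no gain over sample splitting. We ask what the weight does when a category stops at a frontier.

We treat one binary predictor, $q\ge2$ continuous predictors, a smooth monotone frontier, sub-Gaussian errors, and splines of order $m\ge2$ with the same equally spaced knots in each direction. The regression function has $m$ continuous derivatives. Error is measured uniformly up to the frontier, away from the faces of the unit cube. Suitably tuned, the weighted spline converges at the rate $(\log n/n)^{m/(2m+q_*)}$, where $q_*=q+m/(m-1)$.

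Suppose further that the two categories' regression functions differ at the frontier, that the one being estimated has a nonzero pure $m$th derivative, and that $(q,m)\ne(2,2)$. For almost every hyperplane frontier, no choice of $\lambda$ and of at most $n^{1-\eta}$ knot boxes then does better. The best rate of sample splitting is only $n^{-m/(2m+q^2)+o(1)}$. Smoothing the categorical predictor thus lowers the effective dimension from $q^2$ to $q_*$. Extrapolating the weighted fit across one knot box lowers it to $q$.

*Key words and phrases.* B-spline, categorical kernel, Diophantine approximation, overlap, uniform convergence.

## 1. Background

The categories in a regression often occupy different regions of the predictor space. A benefit may be available only below an income line, or a programme only to those whose combined test scores pass a cutoff. In regression discontinuity designs with several scores, the edge of the region is exactly where the regression function is wanted (Papay, Willett & Murnane (2011)).

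Ma, Racine & Yang (2012), hereafter MRY, handle categorical predictors by weighting a least squares spline fit with a kernel of the Aitchison & Aitken (1976) type. Weight zero gives sample splitting. They prove a uniform error bound in which the weight contributes a bias of order $\lambda$. This bound is smallest at $\lambda=0$, so their evidence for smoothing comes from simulation. For related work on smoothing categorical predictors see Ma & Racine (2013) and Li, Simar & Zelenyuk (2016).

MRY assume overlap, meaning that each category has conditional probability bounded away from zero everywhere. The sharpest uniform results for regression splines likewise require a well-conditioned Gram matrix, or a design density bounded below on a partition that fits its support. See Huang (2003), Belloni, Chernozhukov, Chetverikov & Kato (2015), Chen & Christensen (2015) and Cattaneo, Farrell & Feng (2020). These conditions fail when a frontier cuts thin corners off the knot boxes.

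Such corners are familiar in numerical analysis. Höllig, Reif & Wipper (2001) stabilize B-splines on a trimmed domain by polynomial extension, and Mößner & Reif (2008) study stabilization by rescaling. The finite cell method gives the exterior of the domain a small weight, much as MRY do (Parvizian, Düster & Rank (2007)). Its error is studied by Dauge, Düster & Rank (2015), and its conditioning by de Prenter, Verhoosel, van Zwieten & van Brummelen (2017). We borrow the ideas of rescaling and extension from this literature, which concerns deterministic problems.

In this paper we find the uniform error of the MRY estimator at a frontier, with matching upper and lower bounds under a generic condition on the frontier's direction. The weight now contributes a bias of order $\lambda^{(m-1)/(2m-1)}$, but it also suppresses the noise in the thin corners. The outcome is a polynomial improvement over sample splitting. We know of no earlier derivation of either rate.

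Section 2 gives the model and the two main bounds. Section 3 draws the consequences for the choice of knots and weight. Section 4 works through an example, and Section 5 concludes. All proofs are in the appendix.

## 2. Methods and main results

Let $(Y_i,X_i,Z_i)_{i=1}^n$ be i.i.d. copies of $(Y,X,Z)$, where $X\in[0,1]^q$, $q\ge2$, $Z\in\{0,1\}$ and
$$Y=g_Z(X)+\sigma(X,Z)\varepsilon .$$
Let $\mathcal G$ be the space of tensor-product splines of order $m\ge2$ with $N$ equally spaced interior knots in each direction. Write
$$J=N+1,\qquad h=1/J,\qquad K=J^q,\qquad \rho=(K\log n/n)^{1/2}.$$
Thus $K$ is the number of knot boxes. For $\lambda\in[0,1]$, the MRY estimator of $g_0$ is
$$\hat g\in\arg\min_{s\in\mathcal G}\ \sum_{Z_i=0}\{Y_i-s(X_i)\}^2+\lambda\sum_{Z_i=1}\{Y_i-s(X_i)\}^2. \tag{1}$$
Our statements apply to every minimizer.

Category 0 lives on $\Omega=\{x\in[0,1]^q:\phi(x)<0\}$, and the frontier is $\{\phi=0\}$. Fix $\tau\in(0,1/2)$ and a cube $\mathcal C=[\tau,1-\tau]^q$ whose interior meets the frontier. The loss is
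$$\mathcal R(J,\lambda)=\sup_{x\in\Omega\cap\mathcal C}|\hat g(x)-g_0(x)|.$$
Throughout, $\eta>0$ is an arbitrary constant, and $|\cdot|$ is the maximum norm of a vector. We use the following assumptions.

**(A1)** $g_0\in C^m[0,1]^q$ and $g_1\in C[0,1]^q$.

**(A2)** The density $f$ of $X$ is continuous and positive on $[0,1]^q$. The function $\phi$ belongs to $C^1[0,1]^q$, and all its first partial derivatives are at least 1. For some $c_P>0$, $P(Z=0\mid X=x)$ is at least $c_P$ on $\Omega$, and it is zero off $\Omega$.

**(A3)** $E(\varepsilon\mid X,Z)=0$, $E(\varepsilon^2\mid X,Z)=1$, and $E\{\exp(c\varepsilon^2)\mid X,Z\}$ is bounded for some $c>0$. The function $\sigma$ is bounded away from zero and infinity.

**(A4)** $\phi\in C^2[0,1]^q$, and some $\partial^mg_0/\partial x_l^m$ is not identically zero on $\Omega\cap\mathcal C$. At some frontier point $x_0$ interior to $\mathcal C$, we have $g_1(x_0)\ne g_0(x_0)$ and $a=\nabla\phi(x_0)$ is *Diophantine*. That is, for each $\epsilon>0$ there is $c_\epsilon>0$ with
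$$|a\cdot k|\ge c_\epsilon|k|^{-(q-1)-\epsilon}\qquad\text{for all }k\in\mathbb Z^q\setminus\{0\}.$$

Assumption (A2) replaces overlap. Its lower bound of 1 is a normalization, and reflecting coordinates accommodates any fixed pattern of signs. Category 1 may or may not occur inside $\Omega$.

Assumption (A4) is used only for lower bounds. By the Borel–Cantelli lemma, almost every direction is Diophantine. A suitable $x_0$ also exists near any frontier point interior to $\mathcal C$ at which $g_1\ne g_0$ and the Gaussian curvature is nonzero, since the normals nearby fill an open set.

For a vertex $k\in\{0,\dots,J\}^q$ of the knot grid, define its *depth* and *volume* by
$$\delta_k=-J\phi(k/J),\qquad v_k=\{\min(\delta_k,1)\}_+^q .$$
Up to constants, $v_k$ is the fraction of the knot box with lowest corner $k/J$ that lies in $\Omega$. Let $v_{\min}$ be the smallest positive $v_k$.

**Theorem 1.** *Assume (A1)–(A3). Let $J$ and $\lambda\in[0,1]$ be nonrandom sequences with $n^\eta\le K\le n^{1-\eta}$. Put $u=\max\{\lambda^{1/(2m-1)},v_{\min}\}$ and suppose that $\rho^2/u\to0$. Then*
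$$\mathcal R(J,\lambda)=O_{a.s.}\big(h^m+\lambda^{(m-1)/(2m-1)}+\rho\,u^{-1/2}\big).$$

For the lower bound, set
$$\nu=q(q-1)\ \text{ if }\phi\text{ is affine},\qquad \nu=\frac{q(q-1)}{q+1}\ \text{ otherwise}.$$

**Theorem 2.** *Assume (A1)–(A4) and fix $\zeta\in(0,\nu)$. There is $c>0$ such that $\mathcal R(J,\lambda)\ge ch^m$ for all $J$ and $\lambda$. Moreover, almost surely for all large $n$,*
$$\mathcal R(J,\lambda)\ge c\,v^{m-1}\,\frac{\rho\,v^{m-1/2}+\lambda}{v^{2m-1}+\lambda} \tag{2}$$
*simultaneously for all $\lambda\in[0,1]$ and all $J$ and $v$ satisfying*
$$\max\{J^{-\nu+\zeta},\ n^{\zeta}K/n\}\le v\le n^{-\zeta}. \tag{3}$$

*Comments:* if $J$ and $\lambda$ are nonrandom and $v=\lambda^{1/(2m-1)}$ satisfies (3), the two theorems match. The error then has the exact order
$$h^m+\lambda^{(m-1)/(2m-1)}+\rho\,\lambda^{-1/(4m-2)},$$
almost surely. Under overlap the corresponding bound of MRY is $h^m+\lambda+\rho$.

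The exponents have a simple origin. A B-spline that enters $\Omega$ through a corner of relative volume $v$ has height about $v^{m-1}$ there. Category 0 acts on its coefficient with strength $v^{2m-1}$, and category 1 with strength $\lambda$. If category 0 prevails, the fit in the corner rests on only $nv/K$ observations. If category 1 prevails, the coefficient is wrong by the order of the jump, and the fit is wrong by $v^{m-1}$. Both effects are worst when $v^{2m-1}\approx\lambda$. Assumption (A4) guarantees that corners of every volume in (3) occur.

## 3. Choice of $N$ and $\lambda$

Let $q_*=q+m/(m-1)$ and $r_n=(\log n/n)^{m/(2m+q_*)}$.

**Theorem 3.** *(i) Under (A1)–(A3), the choices $J\asymp r_n^{-1/m}$ and $\lambda=K\log n/n$ give $\mathcal R(J,\lambda)=O_{a.s.}(r_n)$.*

*(ii) Under (A1)–(A4), if $\nu>m/(m-1)$, there is $c>0$ such that almost surely, for all large $n$,*
$$\inf_{K\le n^{1-\eta}}\ \inf_{0\le\lambda\le1}\ \mathcal R(J,\lambda)\ge c\,r_n .$$

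The infimum is taken after the data are seen. Part (ii) therefore covers cross-validation, and even an oracle that knows $g_0$. For hyperplanes the condition on $\nu$ excludes only $q=m=2$. For curved frontiers it holds when $q\ge4$, and when $q=3$ and $m\ge4$.

We turn to sample splitting.

**Theorem 4.** *Assume (A1)–(A3) and let $\epsilon>0$.*

*(i) Under (A4), almost surely for all large $n$,*
$$\inf_{K\le n^{1-\eta}}\mathcal R(J,0)\ge n^{-m/(2m+q+\nu)-\epsilon}.$$

*(ii) Let $\phi(x)=a\cdot x-t$, and let $J$ be the largest power of two not exceeding $n^{1/(2m+q^2)}$. For every $a$ allowed by (A2) and almost every $t$,*
$$\mathcal R(J,0)=O_{a.s.}\big(n^{-m/(2m+q^2)+\epsilon}\big).$$

*(iii) Under (A4), let $J$ be nonrandom with $K\le n^{1-\eta}$ and $J^{q+\nu}\ge n^{1+\eta}$. Then $P\{\mathcal R(J,0)\ge c\}\to1$ for some $c>0$.*

For hyperplanes $q+\nu=q^2$, so parts (i) and (ii) identify the exponent. Whenever $\nu>m/(m-1)$, the weighted spline of Theorem 3(i) beats every sample-splitting spline with $K\le n^{1-\eta}$ by a power of $n$.

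Part (iii) applies to the conventional choice $J\asymp(n/\log n)^{1/(2m+q)}$ as soon as $\nu>2m$. Sample splitting is then not uniformly consistent. By Theorem 1, the same knots with $\lambda=K\log n/n$ are.

The rate $r_n$ is still slower than the optimal uniform rate $(\log n/n)^{m/(2m+q)}$ of Stone (1982). The remaining loss can be removed after fitting. Define $\tilde g(x)$ by taking the polynomial piece of $\hat g$ on the knot box with lowest corner $(\lfloor Jx\rfloor-\mathbf 1)/J$ and evaluating it at $x$. Here $\mathbf 1=(1,\dots,1)$.

**Theorem 5.** *Under (A1)–(A3), if $J\asymp(n/\log n)^{1/(2m+q)}$ and $\lambda=K\log n/n$, then*
$$\sup_{\Omega\cap\mathcal C}|\tilde g-g_0|=O_{a.s.}\big\{(\log n/n)^{m/(2m+q)}\big\}.$$

## 4. An illustration

Let $X$ be uniform and let $Z=1\{a\cdot X\ge t\}$ with $a_l=2^{(l-1)/q}$. Let $Y=\cos(\pi X_1)+Z+\varepsilon$ with standard normal errors. This is the vertical shift used in Figure 1 of MRY, with the category now assigned by a cutoff.

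For $k\neq 0$, the number $a\cdot k$ is a nonzero algebraic integer in a field of degree $q$, and its conjugates are $O(|k|)$. Its norm is at least 1 in absolute value, so $a$ is Diophantine. Table 1 applies for almost every $t$ at which the frontier meets the interior of $\mathcal C$.

**Table 1.** Exponent $b$ in the uniform rate $n^{-b+o(1)}$ for cubic splines ($m=4$), each method with its best tuning.

| $q$ | Sample splitting | Kernel weighting | Weighting and extrapolation |
|---|---|---|---|
| 2 | 0.333 | 0.353 | 0.400 |
| 3 | 0.235 | 0.324 | 0.364 |
| 4 | 0.167 | 0.300 | 0.333 |
| 5 | 0.121 | 0.279 | 0.308 |

Some arithmetic condition is needed for the lower bounds. If $a$ and $t$ are rational, all depths lie in a fixed discrete set. Then $v_{\min}$ is bounded away from zero, and Theorem 1 shows that sample splitting attains Stone's rate.

## 5. Concluding remarks

When a category ends at a generic frontier, the categorical kernel changes the rate of uniform convergence. A weight of order $K\log n/n$ is optimal under the conditions of Theorem 3, and one extrapolation step restores the classical rate.

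Several questions remain. For curved frontiers we have bounded the exponent of sample splitting without determining it. We have not shown that cross-validation selects a weight of the optimal order. Our lower bounds use the same number of knots in every direction, and they do not cover grids chosen to align with the frontier. The results are asymptotic, and we report no simulations.

## Appendix A.

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $J$, $\lambda$ or the vertex. Inequalities between vectors are coordinatewise. We work in the coordinate $y=Jx$, keep the same names for functions, and write $\Omega_J=J\Omega$.

Let $b$ be the cardinal B-spline of order $m$. It is supported on $[0,m]$ and equals $y^{m-1}/(m-1)!$ on $[0,1]$. The functions
$$B_k(y)=\prod_{l=1}^q b(y_l-k_l),\qquad k\in\{1-m,\dots,J-1\}^q,$$
form a basis of $\mathcal G$. They are nonnegative and sum to one.

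Let $\mathcal P$ be the space of polynomials of degree less than $m$ in each variable. On the knot box $k+[0,1]^q$, the $B_j$ with $k-(m-1)\mathbf 1\le j\le k$ form a basis of $\mathcal P$. Consequently, the corresponding coefficients of a spline are bounded by a constant times its $L_2$ norm, or its supremum, on any subcube of fixed size. We call this *local norm equivalence*.

Put $e_i=\sigma(X_i,Z_i)\varepsilon_i$. Let $\mu_z$ give mass $K/n$ to each point $JX_i$ with $Z_i=z$, and set
$$\mu=\mu_0+\lambda\mu_1,\qquad \xi_{kz}=\frac Kn\sum_{Z_i=z}B_k(JX_i)\,e_i .$$
The measure $E\mu_z$ has density $f(y/J)P(Z=z\mid X=y/J)$.

By (A1), there is $s_0\in\mathcal G$ with $\|s_0-g_0\|_\infty\le Ch^m$ (Schumaker (2007, Chapter 12)). Write $s=\hat g-s_0=\sum_k\beta_kB_k$. The normal equations of (1) are
$$\int sB_k\,d\mu=\int(g_0-s_0)B_k\,d\mu_0+\lambda\int(g_1-s_0)B_k\,d\mu_1+\xi_{k0}+\lambda\xi_{k1}. \tag{A.1}$$

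Call a vertex *inner* if $\delta_k\ge1$, *cut* if $0<\delta_k<1$, and *outer* if $\delta_k\le0$. Let $C_\phi\geq 1$ bound the partial derivatives of $\phi$. Put $S_k=\{y\in\Omega_J:B_k(y)>0\}$. For $k$ not outer, put
$$Q_k=k+[\ell_k/2,\ \ell_k]^q,\qquad \ell_k=v_k^{1/q}/(2qC_\phi).$$

**Lemma A.1.** *Under (A2), the following hold for $k\in\{0,\dots,J-2\}^q$.*

*(a) If $j$ is a vertex with $j\le k$ and $j\ne k$, then $\delta_j\ge\delta_k+1$.*

*(b) $B_k\le v_k^{m-1}$ on $\Omega_J$, and $S_k$ has volume at most $Cv_k$. The sets $S_k$ of distinct cut vertices are disjoint.*

*(c) If $k$ is not outer, then $Q_k\subset S_k$, $Q_k$ has volume at least $cv_k$, and $B_k\ge cv_k^{m-1}$ on $Q_k$. If also $k\ge m\mathbf 1$, every other B-spline that is nonzero on $Q_k$ has an inner vertex.*

*(d) If $k$ is not inner, the box $k+\mathbf 1+[0,1]^q$ does not meet $\Omega_J$.*

*Proof.* For $y\ge k$,
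$$\sum_l(y_l-k_l)\le J\phi(y/J)+\delta_k\le C_\phi\sum_l(y_l-k_l).$$
This gives (a), (d) and $Q_k\subset\Omega_J$. It also shows that $S_k$ is empty for outer $k$, and that $S_k\subset k+[0,\delta_k)^q$ for cut $k$. The bounds on $B_k$ follow from the formula for $b$ on $[0,1]$. The last claim of (c) follows from (a). □

**Lemma A.2.** *Assume (A1)–(A3). Almost surely for all large $n$, the following hold for all $J$ with $K\le n^{1-\eta}$, all $\lambda\in[0,1]$ and all vertices covered by Lemma A.1.*

*(a) Every knot box has $(\mu_0+\mu_1)$-measure at most $C$.*

*(b) For $p\in\mathcal P$ and inner $k$, $\int_{Q_k}p^2d\mu_0\ge c\int_{Q_k}p^2dy$. The same holds for $\mu_1$ on the boxes of Lemma A.1(d).*

*(c) For cut $k$, $\mu_0(S_k)\le C(v_k+\rho^2)$ and $\mu_0(Q_k)\ge cv_k-C\rho^2$.*

*(d) For all pairs of B-splines, $|\int B_jB_k\,d(\mu_1-E\mu_1)|\le C\rho$.*

*(e) $|\xi_{kz}|\le C\rho\,(\int B_k^2d\mu_z)^{1/2}$.*

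*(f) $\int s^2d\mu\le n$.*

*Proof.* Let $|F|\le1$ be supported on a set of volume $V$. Bernstein's inequality gives
$$\Big|\int F\,d(\mu_z-E\mu_z)\Big|\le C(\rho\sqrt V+\rho^2)$$
with probability at least $1-n^{-5}$. Apply this to the indicators in (a) and (c), to the products in (d), and to products of a fixed basis of $\mathcal P$ on the cubes in (b). There are $O(n^2)$ such functions in all, and $\rho\to0$ uniformly. This gives (a)–(d).

Part (e) is the sub-Gaussian tail bound, applied conditionally on the design. The Borel–Cantelli lemma makes these statements almost sure.

Since $\hat g$ is a weighted projection of the responses, $\int\hat g^2d\mu\le(K/n)\sum_iY_i^2=O_{a.s.}(K)$. Also $\int s_0^2d\mu\le CK$, and (f) follows. □

From now on we work on the event of Lemma A.2. The next argument is due to Demko, Moss & Smith (1984).

**Lemma A.3.** *Let $A$ be a symmetric matrix indexed by a finite subset of $\mathbb Z^q$. Suppose its spectrum lies in $[c,C]$ and $A_{jk}=0$ for $|j-k|\ge m$. Then $|(A^{-1})_{jk}|\le C'e^{-2c'|j-k|}$, where $c',C'>0$ depend only on $c$, $C$ and $m$. The same bound holds for every principal submatrix of $A$.*

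*Proof.* We have $A^{-1}=C^{-1}\sum_{i\ge0}(\mathrm{Id}-A/C)^i$. The $i$th power has norm at most $(1-c/C)^i$, and its $(j,k)$ entry vanishes when $|j-k|>im$. Principal submatrices satisfy the same hypotheses. □

For the upper bounds, put
$$\kappa=\lambda^{1/(2m-1)},\qquad w_k=\max(v_k,\kappa),\qquad d_k=w_k^{2m-1}.$$

**Lemma A.4.** *Under the conditions of Theorem 1, for large $n$, every $k\in\{m,\dots,J-2\}^q$ and every spline $\bar s=\sum_j\bar\beta_jB_j$,*
$$\int B_k\,d\mu\le Cw_k^m,\qquad \int B_k^2\,d\mu\le Cd_k,\qquad d_k\bar\beta_k^2\le C\int_{k+[-m,2]^q}\bar s^2\,d\mu .$$

*Proof.* For cut $k$ we have $w_k\ge u$, and $\rho^2/u\to0$. Lemma A.2(a) and (c) therefore give $\mu_0(S_k)\le Cw_k$ for every $k$. The first two bounds follow from Lemma A.1(b), Lemma A.2(a) and $\lambda\le d_k\le w_k^m$.

We prove the third bound by cases. For inner $k$, it follows from Lemma A.2(b) and local norm equivalence on $Q_k$.

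For $k$ not inner, the same argument on the box $k+\mathbf 1+[0,1]^q$ gives
$$\lambda\bar\beta_k^2\le C\lambda\int_{k+\mathbf 1+[0,1]^q}\bar s^2\,d\mu_1. \tag{A.2}$$
This settles the case $w_k=\kappa$.

It remains to treat cut $k$ with $w_k=v_k$. Here $cv_k\le\mu_0(Q_k)\le C$. By Lemma A.1(c),
$$c\,v_k^{2m-2}\mu_0(Q_k)\,\bar\beta_k^2\le2\int_{Q_k}\bar s^2d\mu_0+2\mu_0(Q_k)\max_j\bar\beta_j^2 .$$
The maximum runs over inner vertices $j$ with $k-(m-1)\mathbf 1\le j\le k$, which have already been treated. □

**Lemma A.5.** *Under the conditions of Theorem 1, for large $n$ and all vertices $k$ within distance $m+2$ of $J\mathcal C$,*
$$|\beta_k|\le C(h^m+\lambda^{1/2}+\rho)\quad\text{if $k$ is inner},$$
$$v_k^{m-1}|\beta_k|\le C(h^m+\kappa^{m-1}+\rho u^{-1/2})\quad\text{if $k$ is cut}.$$

*Proof.* Let $I$ be the set of $k\in\{2m,\dots,J-2m\}^q$ with $w_k>0$. If $w_k=0$, then $B_k$ vanishes $\mu$-almost everywhere. By Lemma A.4, the matrix
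$$\Big((d_jd_k)^{-1/2}\int B_jB_k\,d\mu\Big)_{j,k\in I}$$
has its spectrum in $[c,C]$. Lemma A.3 then shows that, for any $H\subset I$, any $\bar s=\sum_{k\in H}\bar\beta_kB_k$ and any $k\in H$,
$$d_k^{1/2}|\bar\beta_k|\le C\sum_{j\in H}e^{-2c'|j-k|}\,d_j^{-1/2}\Big|\int\bar sB_j\,d\mu\Big|. \tag{A.3}$$

Define
$$T_k=\lambda^{1/2}+\rho+n^{1/2}\exp\big\{-c'\min_l\min(k_l,J-k_l)\big\}.$$
Then $T_j\le e^{c'|j-k|}T_k$. Since $J\ge n^{\eta/q}$, we have $T_k\le C(\lambda^{1/2}+\rho)$ at the vertices in the statement.

*Inner vertices.* By (A.1) and Lemmas A.2(e) and A.4, for $j\in I$,
$$\Big|\int sB_j\,d\mu\Big|\le Ch^mw_j^m+C(\lambda^{1/2}+\rho)\,d_j^{1/2}.$$
Let $s_I=\sum_{k\in I}\beta_kB_k$. Replacing $s$ by $s_I$ changes this integral only when $j$ is within $3m$ of a face of $[0,J]^q$. By the Cauchy–Schwarz inequality and Lemmas A.4 and A.2(f), the change is at most $C(nd_j)^{1/2}$. Hence
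$$\Big|\int s_IB_j\,d\mu\Big|\le Ch^mw_j^m+CT_jd_j^{1/2},\qquad j\in I. \tag{A.4}$$
As $w_j^m\le d_j^{1/2}$, inequality (A.3) gives $|\beta_k|\le C(h^m+T_k)$ for every inner $k\in I$.

*Cut vertices.* Let $H$ be the set of vertices of $I$ that are not inner, and put $s_H=\sum_{k\in H}\beta_kB_k$. Subtract the inner terms from (A.4), using the bound just proved and $\int B_jd\mu\le Cw_j^m$. For $j\in H$ this gives a decomposition
$$\int s_HB_j\,d\mu=t_j+t_j',\qquad |t_j|\le Ch^mw_j^m,\qquad |t_j'|\le CT_jd_j^{1/2}.$$

Let $H'$ be the set of cut $j\in H$ with $v_j\ge\kappa$. Put $\theta_j=t_j/\int B_j^2d\mu_0$ for $j\in H'$, and $\theta_j=0$ otherwise. Lemmas A.1(c) and A.2(c) give $\int B_j^2d\mu_0\ge cd_j$ on $H'$. Thus $|\theta_j|\le Ch^mw_j^{1-m}$.

By Lemma A.1(b), distinct B-splines indexed by $H$ are orthogonal under $\mu_0$. Therefore
$$\int\Big(s_H-\sum_{k\in H}\theta_kB_k\Big)B_j\,d\mu=t_j'+t_j1\{j\notin H'\}-\lambda\sum_{k\in H}\theta_k\int B_kB_j\,d\mu_1 .$$
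If $j\notin H'$, then $w_j=\kappa$. Also $\lambda|\theta_k|\le Ch^m\kappa^m$. The last two terms are therefore at most $Ch^m\kappa^m\le Ch^m\kappa^{1/2}d_j^{1/2}$ in absolute value.

Now (A.3) gives $d_k^{1/2}|\beta_k-\theta_k|\le C(T_k+h^m\kappa^{1/2})$. For cut $k$ it follows that
$$v_k^{m-1}|\beta_k|\le Ch^m+C(T_k+h^m\kappa^{1/2})\,w_k^{-1/2}.$$
To finish, use $w_k\ge u\ge\kappa$ and $\lambda^{1/2}u^{-1/2}\le\kappa^{m-1}$. □

The lower bounds need a supply of thin corners. We obtain it by a standard transference argument (Cassels (1957, Chapter V)).

**Lemma A.6.** *Assume (A2) and (A4), and let $\zeta\in(0,\nu)$. There is $\gamma>0$ with the following property. For all large $J$ and every $\delta\in[J^{-(\nu-\zeta)/q},1]$, at least $J^\gamma$ vertices satisfy*
$$\delta\le\delta_k\le2\delta,\qquad |k/J-x_0|\le J^{-\gamma}.$$

*Proof.* Put $d=q-1$ and write $k=(k',k_q)$. For $M\ge1$, consider the lattice
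$$\{(k'/M,\ M^d\,a\cdot k):k\in\mathbb Z^q\},$$
whose determinant is $a_q$. If $|k'|\ge M$ or $|a\cdot k|\ge1$, the corresponding lattice vector has length at least 1. Otherwise $|k|\le CM$, and for $k\neq0$ the Diophantine condition gives length at least $cM^{-\epsilon}$.

Minkowski's second theorem bounds the product of the successive minima by a constant times the determinant. The largest minimum, and hence the covering radius, is therefore at most $CM^{d\epsilon}$. So for any $y'\in\mathbb R^d$ and $w\in\mathbb R$, some $k\in\mathbb Z^q$ satisfies
$$|k'-y'|\le CM^{1+d\epsilon},\qquad |a\cdot k-w|\le CM^{-d+d\epsilon}.$$

Take $R=J^{\nu/(qd)-\zeta_1}$ and $M=R^{1-\zeta_1}$. Choose $\zeta_1>0$, and then $\epsilon$, so small that
$$M^{1+d\epsilon}\le R^{1-\zeta_1/2},\qquad M^{-d+d\epsilon}=o\big(J^{-(\nu-\zeta)/q}\big).$$
Let $w=Ja\cdot x_0-3\delta/2$. Let $y'$ range over the points within distance $R$ of $Jx_0'$ on a grid whose spacing is a large multiple of $R^{1-\zeta_1/2}$. This produces at least $cR^{d\zeta_1/2}$ distinct vertices with
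$$|k-Jx_0|\le CR\le CJ^{1-\zeta_1},\qquad -a\cdot(k-Jx_0)=3\delta/2+o(\delta).$$

If $\phi$ is affine, the last left-hand side equals $\delta_k$. Otherwise Taylor's theorem shows that it differs from $\delta_k$ by $O(R^2/J)$, and $R^2/J\le J^{-(q-1)/(q+1)}=J^{-\nu/q}=o(\delta)$. □

The next function is a multiple of the one-sided orthogonal spline of Strömberg (1983). It allows us to remove the outer coefficients from the normal equations.

**Lemma A.7.** *There are exponentially decaying coefficients $(\alpha_i)_{i\in\mathbb Z^q,\,i\ge0}$ with $\alpha_0=1$ such that $\psi=\sum_{i\ge0}\alpha_iB_i$ has $\int_{\mathbb R^q}\psi\,dy>0$ and*
$$\int_{\mathbb R^q}\psi B_j\,dy=0\qquad\text{unless }-(m-1)\mathbf 1\le j\le0 .$$

*Proof.* By taking tensor products, it suffices to treat $q=1$. The Laurent polynomial $\sum_jz^j\int b(y)b(y-j)\,dy$ is positive on the unit circle, by local norm equivalence. By the Fejér–Riesz theorem it equals $P(z)P(1/z)$, where $P$ is a real polynomial of degree $m-1$ with no zero in the closed unit disc.

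Define $\sum_i\alpha_iz^i=P(0)/P(z)$. Then $\sum_jz^j\int\psi B_j\,dy=P(0)P(1/z)$, which contains only the powers $z^{-(m-1)},\dots,z^0$. Also $\int\psi\,dy=P(0)/P(1)>0$, because $P$ has no zero in $[0,1]$. □

**Lemma A.8.** *Assume (A1)–(A4) and let $\zeta\in(0,\nu)$. Almost surely for all large $n$, and for all $J$ and $v$ satisfying (3), some cut vertex $k$ satisfies*
$$v\le v_k\le4^qv,\qquad |k/J-x_0|\le J^{-\gamma},\qquad \xi_{k0}\ge c\rho\,v^{m-1/2}.$$

*Proof.* Condition (3) implies $J\ge n^{\zeta/\nu}$ and $K\le n^{1-2\zeta}$. Take an integer power of two $\delta\in[v^{1/q},2v^{1/q})$. Lemma A.6 supplies at least $n^{\gamma\zeta/\nu}$ vertices with the first two properties. They are cut vertices, because $v\le n^{-\zeta}$.

Condition on the design. Since the sets $S_k$ are disjoint, the variables $\xi_{k0}$ are independent. By Lemmas A.1 and A.2(c), each has variance at least $c(K/n)v^{2m-1}$, and the coefficients of the $e_i$ in it are at most $C(K/n)v^{m-1}$. The Berry–Esseen theorem bounds the error of the normal approximation to each standardized $\xi_{k0}$ by
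$$C\{K/(nv)\}^{1/2}\le Cn^{-\zeta/2}.$$

Choose $c_1>0$ with $c_1^2<\min\{\zeta/2,\ \gamma\zeta/(2\nu)\}$. Each $\xi_{k0}$ exceeds $c_1(\log n)^{1/2}$ times its standard deviation with conditional probability at least $n^{-c_1^2}$. The probability that none does is at most $\exp(-n^{\gamma\zeta/(2\nu)})$. A union bound over the $O(n\log n)$ pairs $(J,\delta)$ and the Borel–Cantelli lemma complete the proof. □

*Proof of Theorem 1.* At a point of $\Omega\cap\mathcal C$, at most $m^q$ B-splines are nonzero. None is outer, and each is at most $v_k^{m-1}$. Apply Lemma A.5, noting that $\lambda^{1/2}\le\kappa^{m-1}$ and $u\le1$, and add $\|s_0-g_0\|_\infty$. □

*Proof of Theorem 2.* By (A4), $|\partial^mg_0/\partial x_l^m|\ge c$ on some open cube in $\Omega\cap\mathcal C$. For every $J$, this cube contains a segment in direction $l$, of length $ch$, that lies in one knot box. An $m$th difference along the segment annihilates $\hat g$, while for $g_0$ it is at least $ch^m$ in absolute value. Hence $\mathcal R\ge ch^m$. It follows that
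$$|s|\le C\mathcal R\qquad\text{on }J(\Omega\cap\mathcal C). \tag{A.5}$$

To prove (2), we may assume $g_1(x_0)>g_0(x_0)$, replacing $Y$ by $-Y$ if necessary. Take $k$ from Lemma A.8 and put $L=\lceil\log^2n\rceil$. All $o(1)$ terms below are uniform in $J$, $v$ and $\lambda$.

*Step 1: inner and cut coefficients near $k$.* For $0<|j-k|\le4L$, the Diophantine condition gives
$$|\delta_j-\delta_k|\ge cL^{-q}-CL(J^{-\gamma}+L/J)\ge c''L^{-q}.$$
Since $\delta_k\le Cn^{-\zeta/q}$, every vertex $j$ with $|j-k|\le4L$ that is not outer has $v_j\ge v$.

For inner $j$, (A.5) and local norm equivalence on $Q_j$ give $|\beta_j|\le C\mathcal R$. For cut $j$, evaluating $s$ on $Q_j$ and using Lemma A.1(c) then gives $v_j^{m-1}|\beta_j|\le C\mathcal R$. Thus
$$|\beta_j|\le C\mathcal R\,v^{1-m}\qquad\text{if }|j-k|\le4L\text{ and }j\text{ is not outer}. \tag{A.6}$$

*Step 2: outer coefficients near $k$.* Suppose $\lambda>0$. For outer $j$, dividing (A.1) by $\lambda$ gives $\int sB_j\,d\mu_1=O(1)$.

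Let $H$ be the set of outer $j$ with $|j-k|\le3L$. By Lemma A.2(a) and (b), the Gram matrix of $(B_j)_{j\in H}$ under $\mu_1$ has its spectrum in $[c,C]$.

In the equations indexed by $H$, move the coefficients outside $H$ to the right-hand side. Those that are not outer obey (A.6). The outer ones enter only equations with $|j-k|>3L-m$. They are at most $C(n/\lambda)^{1/2}$, by Lemma A.2(f) and (A.2), whose proof used only Lemma A.2(b). Lemma A.3 and (A.6) now yield
$$\max_{|j-k|\le2L}|\beta_j|\le C\big\{1+\mathcal R\,v^{1-m}+e^{-cL}(n/\lambda)^{1/2}\big\}. \tag{A.7}$$

*Step 3: one normal equation.* Let $\psi_k=\sum_{0\le i\le L\mathbf 1}\alpha_iB_{k+i}\in\mathcal G$. By Lemma A.1(a), each $k+i$ with $i\ne0$ is outer. Hence $\psi_k=B_k$ on $\Omega_J$. Summing (A.1) with the coefficients $\alpha_i$ gives
$$\xi_{k0}+\lambda\int(g_1-s_0)\psi_k\,d\mu_1+O(\lambda\rho)=\int(\hat g-g_0)B_k\,d\mu_0+\lambda\int s\psi_k\,d\mu_1. \tag{A.8}$$
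By Lemmas A.1(b) and A.2(c), the first integral on the right is at most $C\mathcal Rv^m$.

The support of $\psi_k$ meets $\Omega_J$ in a set of volume $O(v)$. On that support $y/J$ tends uniformly to $x_0$. Lemma A.2(d), the continuity of $f$ and the summability of $(\alpha_i)$ therefore give
$$\sum_j\Big|\int\psi_kB_j\,d\mu_1-f(x_0)\int\psi_kB_j\,dy\Big|=o(1). \tag{A.9}$$
Since the $B_j$ sum to one and $g_1-s_0=g_1(x_0)-g_0(x_0)+o(1)$ on the support,
$$\int(g_1-s_0)\psi_k\,d\mu_1=f(x_0)\{g_1(x_0)-g_0(x_0)\}\int\psi\,dy+o(1)\ge c .$$

By Lemma A.7, $\int s\psi_k\,dy$ involves only the $\beta_j$ with $k-(m-1)\mathbf 1\le j\le k$, apart from a truncation error of at most $Ce^{-cL}\max_{|j-k|\le2L}|\beta_j|$. These $j$ are not outer. Combining (A.6), (A.7) and (A.9), we obtain
$$\lambda\Big|\int s\psi_k\,d\mu_1\Big|\le C\lambda\mathcal R\,v^{1-m}+o(\lambda)+Ce^{-cL}n^{1/2}.$$
This is trivially true when $\lambda=0$ as well.

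Insert these bounds and Lemma A.8 in (A.8):
$$c\rho\,v^{m-1/2}+c\lambda\le C\mathcal R\,v^{1-m}(v^{2m-1}+\lambda)+o(\lambda)+Ce^{-cL}n^{1/2}.$$
Since $v\ge1/n$ and $L\ge\log^2n$, the last two terms can be absorbed on the left. This proves (2). □

*Proof of Theorem 3.* (i) With $\lambda=\rho^2$ we have $u\ge\rho^{2/(2m-1)}$, so $\rho^2/u\to0$. Theorem 1 gives the bound $h^m+\rho^{2(m-1)/(2m-1)}$. Because $2m+q_*=q+m(2m-1)/(m-1)$, both terms have order $r_n$ when $J\asymp r_n^{-1/m}$.

(ii) If $J\le r_n^{-1/m}$, use $\mathcal R\ge ch^m$. Otherwise take $v=\rho^{2/(2m-1)}$. In this case $\log n/n\ge J^{-(2m+q_*)}$, so $v\ge J^{-m/(m-1)}$. As $\nu>m/(m-1)$ and $K\le n^{1-\eta}$, condition (3) holds for a sufficiently small fixed $\zeta$.

For this $v$ we have $\rho v^{m-1/2}=v^{2m-1}$, so the fraction in (2) equals 1 for every $\lambda$. Hence $\mathcal R\ge c\rho^{2(m-1)/(2m-1)}\ge cr_n$. □

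*Proof of Theorem 4.* (i) If $J\le n^{1/(2m+q+\nu)}$, use $\mathcal R\ge ch^m$. Otherwise let $v$ be the left-hand side of (3), which is at most $n^{-\zeta}$ for small $\zeta$. With $\lambda=0$, inequality (2) gives
$$\mathcal R\ge c\rho\,v^{-1/2}\ge c\min\big\{(J^{q+\nu-\zeta}/n)^{1/2},\ n^{-\zeta/2}\big\}.$$
The claim follows on taking $\zeta$ small.

(ii) Here $\delta_k=tJ-a\cdot k$. The set of $t$ for which some vertex has $0<\delta_k<J^{-(q-1)-\zeta}$ has measure at most $(J+1)^qJ^{-q-\zeta}$. This is summable over powers of two. So for almost every $t$ and every rational $\zeta>0$, we have $v_{\min}\ge J^{-q(q-1)-q\zeta}$ for all large such $J$. Theorem 1 with $\lambda=0$ gives
$$\mathcal R=O_{a.s.}\big\{h^m+(J^{q^2+q\zeta}\log n/n)^{1/2}\big\}.$$
Again take $\zeta$ small.

(iii) The hypotheses allow Lemma A.6 to be applied with $\delta=(K/n)^{1/q}$ and $\zeta$ small. It supplies a diverging number $M_n$ of cut vertices near $x_0$. Their sets $S_k$ are disjoint, and $p_k=P(Z=0,\,JX\in S_k)\asymp1/n$.

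Let $A_k$ be the event that $S_k$ contains exactly one observation of category 0, and that this observation has $|e_i|\ge c$. By (A3) and the Paley–Zygmund inequality, for small $c$,
$$P(A_k)=np_k'(1-p_k)^{n-1}\qquad\text{with }p_k'\asymp1/n .$$
For $j\ne k$,
$$P(A_j\cap A_k)=n(n-1)p_j'p_k'(1-p_j-p_k)^{n-2}=\{1+O(1/n)\}P(A_j)P(A_k).$$
By Chebyshev's inequality, some $A_k$ occurs with probability $1-O(1/M_n+1/n)$. On $A_k$, the normal equation for $B_k$ forces $\hat g(X_i)=Y_i$ at that observation. Hence $\mathcal R\ge|e_i|\ge c$. □

*Proof of Theorem 5.* Let $x\in\Omega\cap\mathcal C$ and $k=\lfloor Jx\rfloor-\mathbf 1$. By Lemma A.1(a), all B-splines that are nonzero on $k+[0,1]^q$ have inner vertices. With $\lambda=\rho^2$, Lemma A.5 bounds their coefficients in $s$ by $C(h^m+\rho)$. The corresponding polynomial piece of $s$ is therefore $O(h^m+\rho)$ on $k+[0,2]^q$, which contains $Jx$.

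The polynomial piece of $s_0$ differs by $O(h^m)$ on $k+[0,1]^q$ from the Taylor polynomial of $g_0$ of degree $m-1$ at $k/J$. By equivalence of norms on $\mathcal P$, the same holds on $k+[0,2]^q$. There the Taylor polynomial is itself within $O(h^m)$ of $g_0$.

Thus $|\tilde g(x)-g_0(x)|\le C(h^m+\rho)$ uniformly in $x$, and the stated choice of $J$ balances the two terms. □
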